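# Preconditioners for Large Gaussian Indefinite Linear Systems, from Half the Matrix-Vector Products of Krylov Subspace Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fasano and Roma observed that their preconditioners, built from $h$ steps of a Krylov subspace method, leave the order of the condition number of a random symmetric matrix unchanged. We ask what can be achieved with the same number of matrix-vector products. Let $A$ be drawn from the Gaussian orthogonal ensemble of order $n\to\infty$. We work in exact arithmetic, and measure conditioning by the ratio of the extreme moduli of the eigenvalues. When $n-h\to\infty$, the best positive definite preconditioner computable from $h$ Krylov steps gives a condition number of order $n-h$. If the products may be chosen freely and $n-2h\ge\log^4n$, the optimal order is $n-2h$, up to a factor $\log\log n$. With $n/2+O(\log^4n)$ products the condition number can be brought to $1+o(1)$. Thus $Ax=b$ can be solved to relative residual $n^{-5}$ with about half the products that unpreconditioned Krylov methods need. The sufficiency of $n/2+o(n)$ products extends to matrices with a nearly symmetric spectrum which satisfy a determinant bound, including the random matrices tested by Fasano and Roma.

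**Keywords:** Preconditioners, large indefinite linear systems, Krylov subspace methods, matrix-vector complexity, random matrices.

## 1 Introduction

This paper studies how well a large symmetric indefinite matrix $A\in\mathbb R^{n\times n}$ can be preconditioned, when it is known only through $h$ matrix-vector products. Fasano and Roma [9] analyze positive definite preconditioners $M_h^\sharp(a,\delta,D)$ which reuse the products of a Krylov subspace method. In their first experiment $A$ is a random symmetric matrix with uniform entries, $n=1000$ and $h\le90$. They find that preconditioning does not change the order of the condition number. Is this due to the formula for the preconditioner, to the number of products, or to the use of a Krylov basis?

We answer this question when the entries are Gaussian. Given the Krylov basis, the formula cannot be improved in order: every positive definite preconditioner leaves a condition number of order at least $n-h$, and a member of the class $M_h^\sharp$ attains that order. However, the Krylov basis is not the best choice. With freely chosen products, a bounded condition number becomes attainable at $h\approx n/2$ instead of $h\approx n$, and this threshold is sharp. At the threshold, a block containing about a quarter of the entries of $A$, in a suitable orthonormal basis, is still unknown.

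The reason is the congruence

$$\begin{pmatrix}0&I\\ I&X\end{pmatrix}\ \longmapsto\ \begin{pmatrix}0&I\\ I&\varepsilon X\end{pmatrix},$$

which can be applied without knowing $X$. We construct a subspace of dimension almost $n/2$ on which the form $x^TAx$ nearly vanishes, at the cost of one product per dimension. The algebra of such subspaces is classical. It underlies Luenberger's hyperbolic pairs [15], constraint preconditioning [14] and the antitriangular factorization [16]. In [14] the zero block is part of the problem, while in [16] it is computed from the whole matrix.

The class $M_h^\sharp$ was developed further in [2], where clustering and possible nonexpansion of the spectrum are studied. Limited memory preconditioners [11, 12] assign one eigenvalue for each stored product. These results concern particular formulae. As for arbitrary algorithms, Chou [7] and Nemirovsky [17] showed that deterministic methods gain at most a factor of about two over Krylov information, in the worst case over orthogonally invariant classes. Lower bounds for randomized methods are given in [5, 8, 19]; in particular, [5] proves a bound of order $n$ using Wishart matrices. To our knowledge, neither the optimal conditioning as a function of $h$, nor an actual gain of a factor two on Gaussian symmetric systems, has been established before.

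Section 2 introduces the model and the preconditioners. Section 3 contains the lower bounds, and Section 4 the construction which reaches the threshold. Section 5 extends the construction beyond Gaussian matrices, and Section 6 lists what remains open.

We write $\Lambda[\cdot]$ for the spectrum, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For symmetric $H$ we set $|H|=(H^2)^{1/2}$, and $n_+(H)$, $n_-(H)$ count its positive and negative eigenvalues. For $M\succ0$ we use the condition number computed in the experiments of [9],

$$\kappa(MA)=\frac{\max\{|\lambda|:\lambda\in\Lambda[MA]\}}{\min\{|\lambda|:\lambda\in\Lambda[MA]\}}.$$

The notation $G\sim\mathrm{GOE}(m)$ means that $G$ is symmetric of order $m$, with independent entries $N(0,1)$ above the diagonal and $N(0,2)$ on it. We write $X_n=O_P(a_n)$ if $X_n/a_n$ is bounded in probability. "With high probability" means with probability tending to one. The letters $c$ and $K$ denote positive absolute constants, which may change from line to line.

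## 2 Preconditioners built from matrix-vector products

We count only products with $A$. All other computations are free and exact.

**Assumption 2.1** *The method chooses orthonormal vectors $u_1,\dots,u_h$, with $h<n$, and receives $Au_1,\dots,Au_h$. Each $u_i$ is a measurable function of the previous products and of a random seed independent of $A$. The seed and the products form the* record. *The output $M\succ0$ is a measurable function of the record.*

Orthonormality is no restriction, since the product with any combination of earlier vectors is already known. We speak of a *Krylov record* when the $u_i$ are the Lanczos vectors generated from a vector independent of $A$.

Let $R_h=(u_1\cdots u_h)$, and let $Q$ be determined by the record, with $(R_h\mid Q)$ orthogonal. Set

$$T_h=R_h^TAR_h,\qquad B=Q^TAR_h,\qquad G=Q^TAQ,\qquad \Sigma=BT_h^{-1}B^T. \tag{2.1}$$

The record determines $T_h$, $B$ and $\Sigma$. The Schur complement of $T_h$ is $G-\Sigma$, so that

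$$Q^TA^{-1}Q=(G-\Sigma)^{-1},\qquad n_-(A)=n_-(T_h)+n_-(G-\Sigma). \tag{2.2}$$

The following conditioning argument is standard (see [19]).

**Lemma 2.1** *Let $A\sim\mathrm{GOE}(n)$ and let Assumption 2.1 hold. Then $G\sim\mathrm{GOE}(n-h)$ is independent of the record, and $T_h$ is almost surely nonsingular.*

**Proof:** We use induction on $h$. By orthogonal invariance, the compression of $A$ to $\{u_1,\dots,u_{h-1}\}^\perp$, in a basis starting with $u_h$, is a GOE matrix independent of the previous record. The new product reveals only its first row and column, which are independent of the remaining block. A change of $Q$ is a rotation determined by the record, and preserves the conclusion. Finally, the last pivot of $T_h$ is an $N(0,2)$ variable plus a function of the previous record. □

We need four published facts on $G\sim\mathrm{GOE}(m)$.

- **(G1)** For fixed $N\succeq0$, we have $\mathbb E\|N^{1/2}GN^{1/2}\|\le3(\|N\|\,tr(N))^{1/2}$. This follows from [13, Proposition 10.1], on writing $G=(\Xi+\Xi^T)/\sqrt2$ with $\Xi$ standard Gaussian.
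- **(G2)** For any fixed symmetric $H$ and $t\ge1$, we have $\mathbb P(\|(H+G)^{-1}\|\ge t\sqrt m)\le K/t$ [1].
- **(G3)** The second smallest modulus of an eigenvalue of $G$ is $O_P(m^{-1/2})$. Indeed, $\sqrt m\,\Lambda[G]$ converges to the $\mathrm{Sine}_1$ process, which has infinitely many points [20].
- **(G4)** We have $n_-(G)=m/2+O_P(\sqrt{\log m})$, by the central limit theorem for bulk eigenvalues [18].

Given $\tau>0$, let $\Delta$ be obtained from $\Sigma$ by replacing each eigenvalue $\sigma$ with $\max\{|\sigma|,\tau\}$. In the spirit of the modified factorizations of [10], define

$$Z=\left(R_h|T_h|^{-1/2}\ \middle|\ (Q-R_hT_h^{-1}B^T)\Delta^{-1/2}\right),\qquad M(\tau)=ZZ^T. \tag{2.3}$$

Then $M(\tau)A$ is similar to

$$Z^TAZ=\mathrm{sign}(T_h)\oplus Y,\qquad Y=\Delta^{-1/2}(G-\Sigma)\Delta^{-1/2}. \tag{2.4}$$

With $D=R_hR_h^T+(Q-R_hT_h^{-1}B^T)\Delta^{-1/2}Q^T$ we can also write

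$$M(\tau)=R_h|T_h|^{-1}R_h^T+D(I-R_hR_h^T)D^T.$$

For a Krylov record, this is exactly the preconditioner $M_h^\sharp(0,1,D)$ of [9].

**Proposition 2.2** *Let $A\sim\mathrm{GOE}(n)$ and let Assumption 2.1 hold. Then $\kappa(M(\sqrt{n-h})A)=O_P(n-h)$.*

**Proof:** Put $m=n-h$. By Lemma 2.1 and (G1), $\|Y\|\le1+\|G\|/\sqrt m=O_P(1)$. The symmetric matrix $Y^{-1}$ is similar to $\Delta(G-\Sigma)^{-1}$. Moreover, $\|\Delta x\|\le\|\Sigma x\|+\sqrt m\|x\|$ for all $x$, and $\Sigma(G-\Sigma)^{-1}=G(G-\Sigma)^{-1}-I$. Hence, by (G2),

$$\|Y^{-1}\|\le1+(\|G\|+\sqrt m)\,\|(G-\Sigma)^{-1}\|=O_P(m).$$

The result follows from (2.4). □

## 3 On the smallest attainable condition number of matrix $MA$

The lower bounds rest on two lemmas. The first reduces the problem to estimating a block of $A^{-1}$.

**Lemma 3.1** *Let $A\sim\mathrm{GOE}(n)$ and let Assumption 2.1 hold. Let $P=(P_1\mid P_2)$ be determined by the record, with orthonormal columns orthogonal to those of $R_h$. Suppose that $P^TMP$ is diagonal with nonincreasing entries, and that $P_1$ has $j\ge1$ columns. Then, with probability at least $1-e^{-cj}$,*

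$$\kappa(MA)\ge\tfrac12\sqrt j\ \|P_2^TA^{-1}P_2\|. \tag{3.1}$$

**Proof:** Let $\nu$ be the $j$-th diagonal entry of $P^TMP$, and put $X=MP_1(P_1^TMP_1)^{-1}$. Then $P_1^TX=I_j$ and $X^TM^{-1}X\preceq\nu^{-1}I_j$, so that

$$\max_{\lambda\in\Lambda[MA]}|\lambda|=\max_{x\ne0}\frac{|x^TAx|}{x^TM^{-1}x}\ge\nu\,\|X^TAX\|.$$

With $G_1=P_1^TAP_1$ we have $X^TAX=G_1+X^T(A-P_1G_1P_1^T)X$. By Lemma 2.1, $G_1\sim\mathrm{GOE}(j)$ is independent of the second summand. Conditionally on that summand, the first column of $X^TAX$ is Gaussian with covariance $\succeq I_j$. By Anderson's inequality, its norm is below $\sqrt j/2$ with probability at most $\mathbb P(\chi_j^2<j/4)\le e^{-cj}$.

On the other hand, since $P_2^TMP_2\preceq\nu I$,

$$\max_{\lambda\in\Lambda[MA]}|\lambda|^{-1}=\max_{y\ne0}\frac{|y^TA^{-1}y|}{y^TMy}\ge\nu^{-1}\|P_2^TA^{-1}P_2\|.$$

Multiplying the two bounds gives (3.1). □

The second lemma shows that a multiple eigenvalue splits into closely spaced ones under a Gaussian perturbation, whatever the rest of the spectrum is. Its proof applies to gaps the usual comparison technique for Dyson Brownian motion [3, Section 4.3]. Eigenvalues are numbered in increasing order.

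**Lemma 3.2** *Let $H$ be a fixed symmetric matrix of order $m$, with $\lambda_{i-r+1}(H)=\cdots=\lambda_{i+r}(H)=0$ for some $r\ge1$. If $G\sim\mathrm{GOE}(m)$, then for all $t>0$*

$$\mathbb P\left(\lambda_{i+1}(H+G)-\lambda_i(H+G)>t/\sqrt r\right)\le Ke^{-ct}. \tag{3.2}$$

**Proof:** First consider any $H$ with simple spectrum. By [3, Section 4.3], the ordered eigenvalues of $H+G$ have the law at time 1 of the unique strong solution of

$$d\lambda_p=\sqrt2\,d\mathcal B_p+\sum_{l\ne p}\frac{ds}{\lambda_p-\lambda_l},\qquad\lambda_p(0)=\lambda_p(H).$$

Here the $\mathcal B_p$ are independent Brownian motions, and almost surely no collision occurs.

Fix a set $\mathcal I$ of $r+1$ consecutive indices. Let $(\mu_p)_{p\in\mathcal I}$ solve the same system with the sum restricted to $\mathcal I$, using the same initial values and Brownian motions. Let $g$ and $\tilde g$ be the vectors of consecutive gaps of $(\lambda_p)_{p\in\mathcal I}$ and $(\mu_p)_{p\in\mathcal I}$. The drift of $\tilde g_p$ is

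$$\Phi_p(\tilde g)=\frac2{\tilde g_p}-\sum_{l\in\mathcal I\setminus\{p,p+1\}}\frac{\tilde g_p}{(\mu_{p+1}-\mu_l)(\mu_p-\mu_l)}.$$

Each denominator in the sum is a product of two sums of gaps. Hence $\Phi_p$ is nondecreasing in every variable other than the $p$-th. The drift of $g_p$ is at most $\Phi_p(g)$, because the indices outside $\mathcal I$ add negative terms.

The Brownian terms cancel in $y=\tilde g-g$. Thus $y(0)=0$ and, entrywise,

$$y'\ge\Phi(\tilde g)-\Phi(g)=\mathcal J(s)\,y,$$

where $\mathcal J(s)$ is the average of the Jacobian of $\Phi$ on the segment from $g$ to $\tilde g$. This matrix is continuous in $s$ and has nonnegative off-diagonal entries. Its transition matrices are therefore entrywise nonnegative, which gives $g\le\tilde g$.

Now approximate the matrix $H$ of the statement by matrices with simple spectrum. For $1\le l\le r$, choose $\mathcal I=\{i-l+1,\dots,i-l+r+1\}$. Stochastic order passes to weak limits. Hence the gap in (3.2) is stochastically dominated by the $l$-th gap of $\mathrm{GOE}(r+1)$, for each $l$.

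By (G1), these $r$ gaps have total mean at most $6\sqrt{r+1}$. One of them therefore has mean at most $9/\sqrt r$. The density of the ordered GOE eigenvalues is proportional to $\prod_{p<l}(\mu_l-\mu_p)\,e^{-\|\mu\|^2/4}$ on a convex cone, and is log-concave. By Borell's lemma [6, Chapter 2], a gap exceeds $t$ times its mean with probability at most $Ke^{-ct}$. This proves (3.2). □

**Theorem 3.3** *Let $A\sim\mathrm{GOE}(n)$, with $n\to\infty$, and let $M$ be any preconditioner satisfying Assumption 2.1.*

*a) If the record is a Krylov record and $n-h\to\infty$, then $(n-h)/\kappa(MA)=O_P(1)$.*

*b) For an arbitrary record with $n-2h\ge8\log n$, with high probability*

$$\kappa(MA)\ge c\,\frac{n-2h}{\log\log n}. \tag{3.3}$$

**Proof:** *a)* The record determines the next Lanczos vector $u_{h+1}$. Apply Lemma 3.1 with $P$ spanning $\{u_1,\dots,u_{h+1}\}^\perp$, of dimension $d=n-h-1$, and with $j=\lfloor d/4\rfloor$.

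The block $P^TA(R_h\mid u_{h+1})$ has only one nonzero column. Hence the inverse of $N=P^TA^{-1}P$ is a rank one modification of $P^TAP\sim\mathrm{GOE}(d)$. Interlacing and (G3) give $\sqrt d/\|N\|=O_P(1)$.

Given the record, the law of $N$ is orthogonally invariant. Thus a unit eigenvector $x$, for an eigenvalue of largest modulus, may be taken uniformly distributed. Let $\Pi$ project on the last $d-j$ coordinates, so that $\omega=\|\Pi x\|^2\to3/4$ in probability. We can write $\Pi x=\omega x+\sqrt{\omega(1-\omega)}\,x'$, with a unit vector $x'\perp x$. Then

$$\|P_2^TA^{-1}P_2\|\ge\frac{|(\Pi x)^TN\,\Pi x|}{\omega}\ge(2\omega-1)\|N\|,$$

and (3.1) yields *a)*.

*b)* Put $k=n-2h$, and apply Lemma 3.1 with $P$ spanning $\{u_1,\dots,u_h\}^\perp$ and $j=\lfloor k/4\rfloor$. Extend the method by multiplying $A$ also by the columns of $P_1$. The extended method satisfies Assumption 2.1 with $h'=h+j$ products, and $k'=n-2h'\ge k/2\ge4\log n$. Let $T$, $G$, $\Sigma$ be its matrices (2.1), with $Q=P_2$.

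The matrix $-\Sigma$ has order $n-h'$. It has at most $n_+(T)$ negative eigenvalues and at most $n_-(T)$ positive ones. Therefore

$$\lambda_p(-\Sigma)=0\qquad\text{for}\quad n_+(T)<p\le n_+(T)+k'. \tag{3.4}$$

By (2.2),

$$n_-(G-\Sigma)=n_+(T)+\frac{k'}2+\left(n_-(A)-\frac n2\right).$$

So the eigenvalues of $G-\Sigma$ change sign near the middle of the range (3.4). More precisely, by (G4), with high probability $n_-(G-\Sigma)$ belongs to

$$\mathcal S=\{i\in\mathbb Z:\ |i-n_+(T)-k'/2|\le\log n\}.$$

The set $\mathcal S$ is determined by the extended record, and has at most $2\log n+1$ elements. Conditionally on that record, Lemma 3.2 applies to $H=-\Sigma$ and each $i\in\mathcal S$, with $r=\lfloor k'/4\rfloor$. By a union bound, with high probability all these gaps are at most $K\log\log n/\sqrt k$. One of them contains zero, so that

$$\|P_2^TA^{-1}P_2\|=\|(G-\Sigma)^{-1}\|\ge c\sqrt k/\log\log n.$$

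Together with (3.1), this gives (3.3). □

**Remark 3.1** By Proposition 2.2 and item *a)*, the class $M_h^\sharp$ contains a preconditioner of optimal order among all functions of a Krylov record. Both lower bounds also hold for $\|MA\|\,\|(MA)^{-1}\|$, the quantity estimated in [9, Section 3], since it is at least $\kappa(MA)$. Our upper bounds concern only $\kappa(MA)$, which is the quantity in the convergence estimates for preconditioned MINRES.

## 4 A preconditioner from $n/2+O(\log^4n)$ products

We now choose the products as in Table 4.1. The Lanczos process would multiply next by the new vector $w_i$. Here, instead, all later vectors are kept orthogonal to it.

**Table 4.1:** The choice of the products.

> Set $\mathcal N_0=\mathbb R^n$. For $i=1,\dots,h$, with $h\le n/2$:
>
> 1. Draw $u_i$ uniformly from the unit sphere of $\mathcal N_{i-1}$, and compute $Au_i$.
> 2. Write the orthogonal projection of $Au_i$ on $\mathcal N_{i-1}$ as $\alpha_iu_i+\beta_iw_i$, where $\beta_i\ge0$ and $w_i\in\mathcal N_{i-1}$ is a unit vector orthogonal to $u_i$.
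> 3. Set $\mathcal N_i=\mathcal N_{i-1}\cap\{u_i,w_i\}^\perp$.

Let $W_h=(w_1\cdots w_h)$. Since $u_i\perp Au_l$ for $l<i$, we have

$$AR_h=R_hT_h+W_hU_h,\qquad T_h=diag_{1\le i\le h}\{\alpha_i\}, \tag{4.1}$$

where $U_h$ is upper triangular with diagonal entries $\beta_i$. For Gaussian $A$, both $T_h$ and $U_h$ are almost surely nonsingular. If the first columns of $Q$ are those of $W_h$, then

$$\Sigma=S_h^{-1}\oplus0_{n-2h},\qquad S_h=U_h^{-T}T_hU_h^{-1}. \tag{4.2}$$

**Lemma 4.1** *If $A\sim\mathrm{GOE}(n)$ and $n-2h\ge8$, then $\mathbb E\,tr(|S_h|)\le K\log^{3/2}n$.*

**Proof:** Put $x_i=W_{i-1}^TAu_i$ and $q_i=n-2i+1\ge9$. By Lemma 2.1, the variables $\alpha_i\sim N(0,2)$, $x_i\sim N(0,I_{i-1})$ and $\beta_i^2\sim\chi^2_{q_i}$ are independent of each other and of the previous record. Block inversion of $U_i$ gives

$$S_i=\begin{pmatrix}S_{i-1}&-S_{i-1}x_i/\beta_i\\ -x_i^TS_{i-1}/\beta_i&\zeta_i/\beta_i^2\end{pmatrix},\qquad\zeta_i=\alpha_i+x_i^TS_{i-1}x_i.$$

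Given $S_{i-1}$, the variable $\zeta_i$ has mean $tr(S_{i-1})$ and second moment $2+tr(S_{i-1})^2+2\|S_{i-1}\|_F^2$. Also,

$$\mathbb E\beta_i^{-2}=\frac1{q_i-2},\qquad\mathbb E\beta_i^{-4}=\frac1{(q_i-2)(q_i-4)}.$$

By induction, $\mathbb E\|S_i\|_F^2$ and $\mathbb E[tr(S_i)^2]$ have a common value $f_i$, where $f_0=0$ and

$$f_i=\frac{q_i}{q_i-2}f_{i-1}+\frac{2+3f_{i-1}}{(q_i-2)(q_i-4)}. \tag{4.3}$$

Since $q_{i-1}-2=q_i$, the numbers $\hat f_i=(q_i-2)f_i$ satisfy

$$\hat f_i=\left(1+\frac3{q_i(q_i-4)}\right)\hat f_{i-1}+\frac2{q_i-4}.$$

The product of the factors in parentheses is bounded, so $\hat f_i\le K\log n$. Then (4.3) gives $f_i-f_{i-1}\le Kq_i^{-2}\log n$.

The matrix $S_i-(S_{i-1}\oplus0)$ has rank at most two, and its expected squared Frobenius norm is $f_i-f_{i-1}$. Its expected trace norm is thus at most $Kq_i^{-1}\sqrt{\log n}$. Summing over $i$ completes the proof. □

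The next lemma is deterministic. It bounds the cost of completing a preconditioner which is already accurate on a subspace of small codimension.

**Lemma 4.2** *Let $0<\varepsilon\le1/8$, and consider a nonsingular symmetric matrix*

$$\tilde A=\begin{pmatrix}J+E&F\\ F^T&C\end{pmatrix},\qquad\|E\|\le\varepsilon,\quad\|F\|\le1,$$

*where $J$ is a known symmetric orthogonal matrix and $C$ has order $k$. Let $\gamma_1,\dots,\gamma_k$ be the singular values of the trailing $k\times k$ block of $\tilde A^{-1}$. Then, using at most*

$$5k+\frac{\sum_{i=1}^k\max\{0,\log\gamma_i\}}{\log(1/(2\varepsilon))} \tag{4.4}$$

*products with $\tilde A$, one can compute a nonsingular $X$ such that each eigenvalue of $X^T\tilde AX$ is within $2\varepsilon$ of $+1$ or $-1$.*

**Proof:** Put $q=2\varepsilon\le1/4$, and spend $k$ products to learn $F$ and $C$. We use two kinds of congruence, and keep the names of the blocks after each of them.

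A *sweep* is the congruence by $\begin{pmatrix}I&-JF\\0&I\end{pmatrix}$. It replaces $F$ with $-EJF$. It changes neither the leading block of the matrix nor the trailing block of its inverse. Learning the new $F$ and $C$ costs one product for each column of $C$.

After sweep number $r\ge4$ we perform a *transfer*. We diagonalize $C$ orthogonally. The coordinates whose eigenvalue has modulus at least $q^r$ are scaled to make it $\pm1$, and are moved to the leading block. Their signs are appended to $J$.

As long as $\|E\|\le q$, we have $\|F\|\le q^r$ after sweep $r$. The following transfer does not increase $\|F\|$, and it increases $\|E\|$ by at most $q^{r/2}$. Since $\sum_{r\ge4}q^{r/2}\le2q^2\le\varepsilon$, the bound $\|E\|\le q$ holds throughout.

Let $k_r$ be the order of $C$ after transfer $r$. At that point

$$\|C-F^T(J+E)^{-1}F\|\le q^r+\frac{q^{2r}}{1-q}\le q^{r-1}.$$

The inverse of this Schur complement is an orthogonal compression of the original trailing block of $\tilde A^{-1}$. Hence $k_r\le\#\{i:\gamma_i\ge q^{-(r-1)}\}$. So the trailing block eventually disappears, and the whole matrix is $J+E$ with $\|E\|\le2\varepsilon$. The total cost is $5k+\sum_{r\ge4}k_r$, which is at most (4.4). □

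**Theorem 4.3** *Let $A\sim\mathrm{GOE}(n)$, with $n\to\infty$.*

*a) If $k=n-2h\ge\log^4n$, the $h$ products of Table 4.1 give*

$$\kappa\big(M(\sqrt k)A\big)=O_P(n-2h).$$

*b) With at most $n/2+K\log^4n$ products one can compute $M\succ0$ such that, with high probability, each eigenvalue of $MA$ is within $o(1)$ of $+1$ or $-1$, and $\|M\|\,\|M^{-1}\|\le n^K$.*

**Proof:** *a)* Since $\log^{3/2}n\le k^{3/8}$, Lemma 4.1 gives $tr(|S_h|)\le k^{2/5}$ with high probability. We condition on a record with this property. By (4.2),

$$\|\Delta^{-1}\|\le k^{-1/2},\qquad tr(\Delta^{-1})\le k^{1/2}+k^{2/5}.$$

Thus (G1) gives $\|Y\|=O_P(1)$ for the matrix $Y$ in (2.4).

Use an eigenbasis of $\Sigma$, listing first the eigenvalues of modulus larger than $\sqrt k$. The number $k'$ of the others satisfies $k'\le k+\sqrt k\,tr(|S_h|)\le2k$. In this basis

$$Y=\begin{pmatrix}J+E&F\\ F^T&C\end{pmatrix},\qquad E=\Delta_1^{-1/2}G_{11}\Delta_1^{-1/2},\qquad C=k^{-1/2}(G_{22}-\Sigma_2),$$

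where $J=-\mathrm{sign}(\Sigma_1)$ is known. Since $tr(\Delta_1^{-1})\le k^{2/5}$, (G1) gives $\|E\|=O_P(k^{-1/20})$.

The Schur complement of $J+E$ in $Y$ has the form $k^{-1/2}(G_{22}+H)$, where $H$ is independent of $G_{22}\sim\mathrm{GOE}(k')$. By (G2), its inverse has norm $O_P(k)$. Both $\|(J+E)^{-1}\|$ and $\|F\|$ are $O_P(1)$, so block inversion yields $\|Y^{-1}\|=O_P(k)$. This proves *a)*.

*b)* Take the largest $h$ with $k=n-2h\ge\log^4n$. In $\mathrm{sign}(T_h)\oplus Y$, scale the last $k'$ coordinates by $k^{-1/2}$. With high probability, Lemma 4.2 applies to the resulting matrix, with $\varepsilon=k^{-1/25}$ and all $\gamma_i\le k^3$. A product with this matrix costs one product with $A$, and (4.4) is $O(k)$. If this budget is exceeded, the method stops and returns $I$.

Let $\hat Z$ be the product of $Z$ and all subsequent changes of basis, and put $M=\hat Z\hat Z^T$. Then each eigenvalue of $MA$ is within $2k^{-1/25}$ of $+1$ or $-1$.

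Finally, with high probability $\min_i|\alpha_i|\ge n^{-2}$ and $\|A\|\le n$, so $\|Z\|\le n^K$ by (2.3). Since $\gamma_i\le k^3$, the number of sweeps is bounded by a constant, and each sweep or transfer has norm at most $k^K$. Thus $\|\hat Z\|\le n^K$. The identity $\hat Z^{-1}=(\hat Z^TA\hat Z)^{-1}\hat Z^TA$ gives a bound of the same kind for $\|\hat Z^{-1}\|$. □

The saving persists when the cost of building the preconditioner is charged to a single system.

**Corollary 4.4** *Let $A\sim\mathrm{GOE}(n)$, and let $b\ne0$ be independent of $A$. With high probability:*

*a) for any $0<\theta<1$, a vector $x$ with $\|b-Ax\|\le\theta\|b\|$ can be computed with at most $n/2+K(\log^4n+\log(1/\theta))$ products;*

*b) every $x\in\mathrm{span}\{b,Ab,\dots,A^{n-2}b\}$ satisfies $\|b-Ax\|\ge n^{-4}\|b\|$.*

**Proof:** *a)* Apply MINRES with the preconditioner of Theorem 4.3 *b)*. The residual polynomial $(1-t^2)^l$ shows that $2l$ steps reduce $\|M^{1/2}(b-Ax)\|$ by a factor of at least $2^l$. Passing to the Euclidean norm loses a factor of at most $n^K$.

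*b)* Run the Lanczos process from $u_1=b/\|b\|$ to completion. By Lemma 2.1, the tridiagonal matrix has independent entries, $N(0,2)$ on the diagonal and $\chi_{n-1},\dots,\chi_1$ next to it. The vector $y=A^{-1}u_n$ satisfies $y^TAx=0$ for every $x$ in the given subspace. Hence

$$\frac{\|b-Ax\|}{\|b\|}\ge\frac{|u_1^TA^{-1}u_n|}{\|A^{-1}\|}=\frac{\chi_1\cdots\chi_{n-1}}{|\det A|\,\|A^{-1}\|}. \tag{4.5}$$

The sum $\sum_{i<n}\log(\chi_i^2/i)$ has mean $-\log n+O(1)$ and variance $O(\log n)$. So $\prod_i\chi_i^2\ge n^{-2}(n-1)!$ with high probability.

Let $d_m$ be the second moment of the determinant of $\mathrm{GOE}(m)$. Expanding the tridiagonal determinant gives $d_m=2d_{m-1}+(m^2-1)d_{m-2}$, with $d_0=1$ and $d_1=2$. By induction, $d_m\le(m+2)!$. Thus $(\det A)^2\le n^4(n-1)!$ with high probability. Also $\|A^{-1}\|\le n$ with high probability, by (G2). Substituting these three bounds in (4.5) proves *b)*. □

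## 5 Matrices with a nearly symmetric spectrum

Lemma 2.1 does not hold for the uniform entries used in [9]. Nevertheless, Table 4.1 works for any fixed matrix whose odd spectral moments are small and whose determinant is not too small. The main point is that the successive compressions of $A$ remain nearly symmetric in spectrum.

**Theorem 5.1** *For any $L>0$ and $0<\eta<1/4$, there are $\delta_0>0$, $n_0$ and a randomized method with the following property. Let $A$ be symmetric of order $n\ge n_0$, with*

$$\|A\|\le1,\qquad|\det A|\ge e^{-Ln},\qquad\sum_{r\ \mathrm{odd}}2^{-r}|tr(A^r)|\le\delta_0n. \tag{5.1}$$

*Then the method uses at most $(1/2+\eta)n$ products. With probability at least $1-\eta$, it returns $M\succ0$ such that each eigenvalue of $MA$ is within $\eta$ of $+1$ or $-1$.*

**Proof:** It suffices to obtain the count $(1/2+15\eta)n$, and then replace $\eta$ with $\eta/15$. Choose $s\in(0,1)$ and $\varepsilon\in(0,\eta/2]$ such that

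$$\frac L{\log(1/s)}\le\frac\eta4,\qquad\frac L{\log(1/(2\varepsilon))}\le\eta.$$

Put $\varepsilon_1=s^2\varepsilon^2/4$ and $\rho=s^2/128$. Run Table 4.1 for $h=\lfloor(1/2-\eta)n\rfloor$ steps. Let $C_i$ be the compression of $A$ to $\mathcal N_i$, whose order is $k_i=n-2i\ge2\eta n$. Throughout, $n$ is large in terms of $L$ and $\eta$.

*Step 1. If $\|T_i\|\le\varepsilon_1$, then at most $\eta n/4$ singular values of $U_i$ are below $s/2$, and*

$$tr(C_i^2)\ge\tfrac3{16}s^2k_i. \tag{5.2}$$

Let $\mathcal G$ be spanned by the eigenvectors of $A$ with $|\lambda|\ge s$. By (5.1), its codimension is at most $\eta n/4$. If $R_iz\in\mathcal G$, then (4.1) gives $\|U_iz\|\ge(s-\varepsilon_1)\|z\|\ge s\|z\|/2$. This is the first claim.

Consequently, for $u$ in a subspace of $\mathcal N_i$ of codimension at most $\eta n/4$, the equation $U_iz=W_i^TAu$ has a solution which is linear in $u$ and satisfies $\|z\|\le2\|u\|/s$. The vector $y=u-R_iz$ satisfies $\|y\|\ge\|u\|$ and $Ay=C_iu-R_iT_iz$. At most $\eta n/4$ further linear conditions ensure $y\in\mathcal G$. Then

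$$\|C_iu\|\ge(s-2\varepsilon_1/s)\|u\|\ge s\|u\|/2.$$

This holds on a subspace of dimension at least $k_i-\eta n/2\ge3k_i/4$, which proves (5.2).

*Step 2. With probability at least $1-\eta$, we have $\|T_h\|\le\varepsilon_1$.*

At step $i$ write $\mu_r=u_i^TC_{i-1}^ru_i$, so that $\alpha_i=\mu_1$ and $\beta_i^2=\mu_2-\mu_1^2$. By concentration on the sphere, the inequalities

$$\left|\mu_r-tr(C_{i-1}^r)/k_{i-1}\right|\le n^{-1/3},\qquad i\le h,\quad r\le n,$$

all hold except with probability $Kn^2e^{-c\eta n^{1/3}}$. Assume that they hold, and define

$$\xi_i=n^{-1/4}+\frac1n\sum_{r\ \mathrm{odd}}\rho^r|tr(C_i^r)|.$$

Then at step $i$ we have

$$\sum_{r\ \mathrm{odd}}\rho^r|\mu_r|\le\frac{\xi_{i-1}}{2\eta}. \tag{5.3}$$

We show by induction that $\xi_i\le\xi_*=2\eta\rho\varepsilon_1$ for all $i\le h$, when $\delta_0$ is small. Suppose this holds up to $i-1$. By (5.3), $|\alpha_1|,\dots,|\alpha_i|\le\varepsilon_1$. Then (5.2) gives

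$$\beta_i^2\ge\tfrac3{16}s^2-n^{-1/3}-\varepsilon_1^2\ge s^2/16.$$

By Jacobi's identity for complementary minors, $\varphi(z)=\det(I-zC_i)/\det(I-zC_{i-1})$ is the determinant of the compression of $(I-zC_{i-1})^{-1}$ to $\mathrm{span}\{u_i,w_i\}$. We compute it in the basis $u_i$, $C_{i-1}u_i$, whose Gram determinant is $\beta_i^2$. With $m(z)=\sum_{r\ge0}\mu_rz^r$,

$$\varphi(z)=\frac{m(m-1-\mu_1z)-(m-1)^2}{\beta_i^2z^2}=\frac1{\beta_i^2}\sum_{r\ge0}(\mu_{r+2}-\mu_1\mu_{r+1})z^r. \tag{5.4}$$

On the other hand, $\log\varphi(z)=\sum_{r\ge1}t_rz^r/r$, where $t_r=tr(C_{i-1}^r)-tr(C_i^r)$.

Consider the Banach algebra of power series with norm $\|\sum a_rz^r\|_\rho=\sum|a_r|\rho^r$. The coefficients in (5.4) have modulus at most $32/s^2$, so $\|\varphi-1\|_\rho\le1/2$. On this ball the logarithm is Lipschitz with constant 2. Comparing $\varphi(z)$ with $\varphi(-z)$, and using (5.3), we obtain

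$$\sum_{r\ \mathrm{odd}}\frac{|t_r|}r\rho^r\le\frac2{\beta_i^2}\sum_{r\ \mathrm{odd}}(|\mu_{r+2}|+|\mu_1|)\rho^r\le K_1\xi_{i-1}. \tag{5.5}$$

Here $K_1$, and $K_2$ below, depend only on $L$ and $\eta$.

For odd $r$ the function $x^r$ is increasing, so Cauchy interlacing gives $|t_r|\le2$. Put $r_0=\log_2(1/\xi_{i-1})$. We use (5.5) for $r\le r_0$ and the interlacing bound for $r>r_0$:

$$n(\xi_i-\xi_{i-1})\le\sum_{r\ \mathrm{odd}}|t_r|\rho^r\le r_0K_1\xi_{i-1}+4\cdot2^{-r_0}\le K_2\,\xi_{i-1}\log(1/\xi_{i-1}).$$

Thus $\xi_i\le\xi_{i-1}^{\,1-K_2/n}$. The same holds at the earlier steps, and $i\le n/2$, so that $\xi_i\le\xi_0^{\,\exp(-K_2)}$. Since $\xi_0\le\delta_0+n^{-1/4}$, this is at most $\xi_*$ for suitable $\delta_0$ and $n_0$. The induction is complete, and (5.3) gives $\|T_h\|\le\varepsilon_1$.

*Step 3. Construction of $M$.*

Keep the singular triplets of $U_h$ with singular value at least $s/2$. They give matrices $\hat R$ and $\hat W$ with orthonormal columns, in the ranges of $R_h$ and $W_h$, and a diagonal $\Gamma\succeq(s/2)I$, such that

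$$\hat W^TA\hat R=\Gamma,\qquad\|A\hat R-\hat W\Gamma\|\le\varepsilon_1.$$

Let $Z_1=(\varepsilon^{-1/2}\hat R\,\Gamma^{-1}\mid\varepsilon^{1/2}\hat W)$, and let $Z_2$ be an orthonormal basis of the orthogonal complement of its range. By Step 1, $Z_2$ has $k\le3\eta n$ columns. The choice of $\varepsilon_1$ gives

$$\left\|Z_1^TAZ_1-\begin{pmatrix}0&I\\ I&0\end{pmatrix}\right\|\le\varepsilon,\qquad\|Z_1^TAZ_2\|\le\frac{2\varepsilon_1}{s\sqrt\varepsilon}+\sqrt\varepsilon\le1.$$

So Lemma 4.2 applies to $\tilde A=(Z_1\mid Z_2)^TA(Z_1\mid Z_2)$. The trailing block of $\tilde A^{-1}$ is $Z_2^TA^{-1}Z_2$. Its singular values are bounded by those of $A^{-1}$, which are all at least 1. Hence the numerator in (4.4) is at most $-\log|\det A|\le Ln$.

The total number of products is at most $h+15\eta n+\eta n\le(1/2+15\eta)n$, and the method stops if this budget is exceeded. With $X$ from Lemma 4.2, the matrix $M=(Z_1\mid Z_2)XX^T(Z_1\mid Z_2)^T$ has the required property. □

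**Corollary 5.2** *Let $A$ be symmetric, with independent entries on and above the diagonal. Suppose they are drawn from a fixed centered law with bounded support and bounded density, such as $U[-10,10]$. Then $n/2+o(n)$ products suffice to compute $M\succ0$ with $\kappa(MA)\to1$ in probability.*

**Proof:** Let $\sigma^2$ be the variance of the entries, and put $\hat A=A/(3\sigma\sqrt n)$. By the semicircle law and the convergence of the extreme eigenvalues [3, Section 2.1], $\hat A$ satisfies the first and third conditions in (5.1) with high probability, for any fixed $\delta_0$.

Let $\phi(t)$ be the expected fraction of the eigenvalues of $\hat A$ in $[-t,t]$. The expected spectral distribution is within $O(n^{-1/4})$ of the semicircle law in Kolmogorov distance [4], so $\phi(t)=O(t+n^{-1/4})$. The independent diagonal entries of $\hat A$ have density $O(\sqrt n)$, so Wegner's estimate [21] gives $\phi(t)=O(\sqrt n\,t)$. Together these yield $\phi(t)=O(t^{1/3})$ on $(0,1]$. Therefore

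$$\frac1n\,\mathbb E\sum_{\lambda\in\Lambda[\hat A]}\max\{0,-\log|\lambda|\}=\int_0^1\frac{\phi(t)}t\,dt=O(1).$$

Thus the second condition in (5.1) holds with probability arbitrarily close to one, when $L$ is large. Apply Theorem 5.1, letting $L\to\infty$ and $\eta\to0$ sufficiently slowly. □

## 6 Conclusions

For Gaussian symmetric matrices, the class of Fasano and Roma makes order-optimal use of a Krylov record, but such a record cannot bring the condition number below order $n-h$. The same formula, applied to the products of Table 4.1, gives order $n-2h$ when $n-2h\ge\log^4n$. The number of products needed for a bounded condition number is asymptotically $n/2$.

The results are asymptotic, assume exact arithmetic and count only products. The construction uses $O(n^2)$ storage and dense factorizations, and we have not tested it numerically.

Three questions remain open. A factor $\log\log n$ separates Theorem 3.3 *b)* from Theorem 4.3 *a)*, and the exact width of the transition at $n/2$ is unknown. The lower bounds are proved only for Gaussian entries. Finally, we do not know the threshold when the spectrum is not nearly symmetric, as is typical of the Hessians and KKT matrices arising in optimization.
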